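# Superpolynomial Quantum Speedups for Discrete MCMC with Infinitely Many Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum multiproposal Markov chain Monte Carlo (MCMC) aims to move through a discrete state space with few target evaluations. The recent algorithm QPMCMC2 has a cost independent of the number of proposals, but this cost can grow exponentially with their distance from the current state. Here we remove that dependence for targets on $\{0,1\}^n$ whose log-density has summable discrete derivatives, a class that includes Ising models of bounded weighted degree on arbitrary unknown graphs. For every $\delta>0$, a circuit with $O(\log n)$ target evaluations selects among infinitely many proposals at distance about $n^{1-\delta}$, to inverse-polynomial accuracy. Its angles do not depend on the target, and it uses no postselection. Every classical algorithm needs $\Omega(n^{1-\delta}/\log n)$ evaluations for the same step. When the log-Sobolev constant is bounded, the resulting chain samples the target from a cold start with $\exp(O(\sqrt{\log n}))$ evaluations in total, while every classical sampler needs $\Omega(n)$.

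## 1 Introduction

A multiproposal MCMC iteration draws $P$ candidate states and picks the next state using their target probabilities (Tjelmeland, 2004). Classically this takes order $P$ target evaluations and improves the spectral gap by a factor of at most $P$ (Pozza and Zanella, 2024). Holbrook (2023) lowers the cost to $O(\sqrt P)$ by quantum search. Lin et al. (2023) load the selection probabilities into amplitudes, and their algorithm QPMCMC2 has a cost independent of $P$. They aim at an exponential speedup in a sampler that returns a classical state after every iteration. They also ask for global moves in which the quantum device performs both proposal and acceptance.

Two obstacles separate QPMCMC2 from these aims. First, its guaranteed success probability decays exponentially in the jump distance, and its applications use single-spin proposals. Second, one run of its circuit has the same output law as a classical routine that picks an index uniformly, generates only that proposal, and tosses the acceptance coin. A cost independent of $P$ therefore does not by itself establish a quantum advantage.

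We show that a large advantage is nevertheless available within this framework. We take $P=\infty$ and let each proposal flip about $n^{1-\delta}$ of the $n$ spins. For smooth targets, $O(\log n)$ evaluations suffice for the selection step, exponentially fewer than any classical algorithm needs. The spectral gap of the kernel being implemented is at least $n^{1-\delta}/2$ times that of single-flip Metropolis–Hastings. Optimizing the jump distance gives a superpolynomial separation for the complete sampling problem.

The selection amplitudes form a vector $e^{\lambda B}|0\rangle$, where $B$ flips spins away from the centre of the proposals. We factor $e^{\lambda B}$, to high order in $\lambda$, into a unitary and an operator that only rescales $|0\rangle$. This is a formal version of the Iwasawa (QR) decomposition. We carry it out in a free algebra, so one set of angles serves every target.

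Other quantum samplers give smaller proven gains in this setting. Quantum simulated annealing (Szegedy, 2004; Somma et al., 2008; Harrow and Wei, 2020) uses about $\sqrt n$ temperatures and $\sqrt n$ walk steps per temperature on a rapidly mixing spin system. Its total of $\tilde O(n)$ evaluations matches the classical cost. Layden et al. (2023) give empirical evidence for quantum-generated proposals. Ge et al. (2016) prepare lattice Gibbs states in small depth, but use the individual interaction terms. Our circuit has the alternating form of QAOA (Farhi et al., 2014), which Pelofske (2025) studies numerically as a Gibbs sampler. We know of no earlier bound of $n^{o(1)}$ evaluations for the class treated here.

For continuous targets, Olivucci et al. (2026) prove a quadratic quantum–classical separation. Well-conditioned log-concave targets can be sampled with subpolynomially many gradient queries (OpenAI, 2026), and Jordan (2005) obtains a gradient from one quantum evaluation. Jordan's method needs small neighbourhoods on which the function is almost linear, and the hypercube has none.

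We apply our results to graphical models, including the phylogenetic Ising models of Lin et al. (2023). Like them, we measure cost in target evaluations.

## 2 Preliminaries

We fix notation for the chain, the targets and the quantum oracle. The letter $C$ denotes absolute constants whose values may change.

### 2.1 The Tjelmeland correction with infinitely many proposals

The target is $\pi(x)\propto e^{f(x)}$ on $\{0,1\}^n$, and $|x|$ is the Hamming weight. Let $\bar q(x,\cdot)$ flip each bit of $x$ independently with probability $p\in(0,1/2]$.

From the state $x_0$, Tjelmeland's scheme draws an offset $\bar x\sim\bar q(x_0,\cdot)$ and independent proposals $x_1,\dots,x_P\sim\bar q(\bar x,\cdot)$. It selects $x_j$, $0\le j\le P$, with probability proportional to $\pi(x_j)$. As $P\to\infty$, the law of large numbers shows that the selected state has limiting law
$$\pi(y\mid\bar x)\propto\pi(y)\,\bar q(\bar x,y).$$
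Glatt-Holtz et al. (2026) study such limits in general. We write
$$Q_p(x,y)=\sum_{\bar x}\bar q(x,\bar x)\,\pi(y\mid\bar x)$$
for the limiting kernel. It is a two-stage Gibbs sampler and is $\pi$-reversible.

### 2.2 Smooth targets and functional inequalities

For a function $F$ on the cube, let $\tau_iF$ be $F$ composed with the flip of bit $i$, and put $\nabla_i=\tau_i-1$. Define
$$[F]_k=\sum_{l_1,\dots,l_k=1}^n\|\nabla_{l_1}\cdots\nabla_{l_k}F\|_\infty,\qquad \Lambda_k=\max_i\,[\nabla_if]_{k-1},$$
with $[F]_0=\|F\|_\infty$. Thus $\Lambda_1$ is the Lipschitz constant of $f$, and $\Lambda_2$ bounds the total influence of all spins on any one spin.

**Definition 2.1.** Let $L,\Lambda\ge1$. The function $f$ is *$(L,\Lambda,r)$-smooth* if $\Lambda_1\le L$ and $\Lambda_k\le\Lambda^k$ for $1\le k\le r$. For $A\ge0$, the class $\mathcal S_A$ consists of all $f$ with $\Lambda_k\le e^{Ak^2}$ for every $k\ge1$.

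These conditions require neither sparsity nor high temperature. Section 4 gives examples.

Put $\mathcal D_\pi(g)=\sum_i\mathbb E_\pi(\nabla_ig)^2$. Let $C_{\rm P}$ and $C_{\rm LS}$ be the least constants such that, for all real $g$,
$$\operatorname{Var}_\pi g\le C_{\rm P}\,\mathcal D_\pi(g),\qquad \operatorname{Ent}_\pi(g^2)\le C_{\rm LS}\,\mathcal D_\pi(g).$$
Every product measure has $C_{\rm P}\le1/4$ and $C_{\rm LS}\le1/2$, by tensorization of the two-point inequalities (Diaconis and Saloff-Coste, 1996). We write $\gamma_{\rm MH}$ for the spectral gap of the Metropolis–Hastings chain that proposes to flip one uniformly chosen bit.

### 2.3 Quantum operations

We identify a function on the cube with the corresponding diagonal operator on $n$ qubits. The operator $X_i$ flips qubit $i$, and $X_I=\prod_{i\in I}X_i$.

A target evaluation reversibly writes $f(x)$ into a work register. Two evaluations implement the *phase query* $e^{i\gamma f}$ for any real $\gamma$. Single-qubit gates count as elementary. The algorithm is given the smoothness parameters and accesses $f$ only through evaluations.

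## 3 Main Result: Global Moves from Logarithmically Many Evaluations

We first state the results and their significance. We then construct the circuit and give the proofs.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ be an integer, $\varepsilon\in(0,1/2)$ and $\ell=L+\log(n/\varepsilon)$. Suppose that*
$$p\le\frac{(\varepsilon/n)^{2/r}}{C^r e^{3L}\Lambda^4\ell^4}.\tag{1}$$
*Then there are $T\le C^r\ell$, single-qubit unitaries $R_0,\dots,R_T$ and angles $|\gamma_j|\le C\ell$ such that, for every $(L,\Lambda,r)$-smooth $f$, the state*
$$R_T^{\otimes n}e^{i\gamma_Tf}\cdots R_1^{\otimes n}e^{i\gamma_1f}R_0^{\otimes n}|0\rangle\tag{2}$$
*is within trace distance $\varepsilon$ of $\sum_y\sqrt{\pi(y\mid0)}\,|y\rangle$. The unitaries and angles do not depend on $f$.*

Replacing $f$ by $f(\bar x\oplus\cdot)$ preserves smoothness, so the theorem covers every offset.

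> **Algorithm 1 (one iteration).** Input: the current state $x$.
>
> 1. Draw $\bar x\sim\bar q(x,\cdot)$ classically.
> 2. Run the circuit (2) with the function $f(\bar x\oplus\cdot)$.
> 3. Measure all qubits, obtaining $y$, and return $\bar x\oplus y$.

The output is within total variation distance $\varepsilon$ of $Q_p(x,\cdot)$. Hence a whole trajectory of $S$ iterations is within $S\varepsilon$ of a trajectory of the reversible chain $Q_p$. The next theorem shows that the long jumps of this chain yield a proportionate gain in convergence.

**Theorem 3.2.** *For every $f$, every $p<1/2$ and every distribution $\mu$,*
$$\operatorname{Gap}(Q_p)\ge\frac{pn}{2}\,\gamma_{\rm MH},\qquad \mathrm{KL}(\mu Q_p\,\|\,\pi)\le e^{-p/(C_{\rm LS}+1/2)}\,\mathrm{KL}(\mu\,\|\,\pi).$$

**Corollary 3.3.** *Let $f\in\mathcal S_A$, let $K\ge1$ be a known upper bound on $C_{\rm LS}$, and let $\varepsilon\in(0,1/2)$. From any initial state, iterating Algorithm 1 gives a sample within total variation distance $\varepsilon$ of $\pi$ using*
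$$K\exp\Big(O_A\big(\sqrt{\log(nK/\varepsilon)}\big)\Big)$$
*target evaluations.*

Both quantum access and smoothness beyond the Lipschitz condition are needed.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds for every $p\le1/2$. Consider an algorithm that makes at most $T$ evaluations and samples $\pi(\cdot\mid0)$ within total variation distance $1/4$.*

*(a) If it is classical and succeeds for every $f(x)=h\cdot x$ with $h\in[-1,1]^n$, then $T+3\ge c\,pn/\log(1/p)$. This holds even if evaluations return exact real numbers.*

*(b) If it is quantum and succeeds for every $f$ with $\Lambda_1\le2$, then $T\ge e^{cpn}$ whenever $pn\ge C$.*

### 3.1 Significance

#### 3.1.1 Fewer target evaluations

Fix $A$, $a>0$ and $\delta\in(0,1)$. Take $p=n^{-\delta}$, $\varepsilon=n^{-a}$ and $r>2(1+a)/\delta$. For large $n$, Theorem 3.1 performs the selection step on $\mathcal S_A$ with $O(\log n)$ evaluations. By Theorem 3.4(a), the classical cost is $\Omega(n^{1-\delta}/\log n)$ once $A\ge1$.

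At $p=1/2$ we have $\pi(\cdot\mid0)=\pi$. The targets in Theorem 3.4(a) lie in $\mathcal S_1$ and have $C_{\rm LS}\le1/2$. Sampling smooth targets with bounded log-Sobolev constant therefore costs $\exp(O(\sqrt{\log n}))$ quantum evaluations and $\Omega(n)$ classical ones.

Each layer of (2) adds only $n$ single-qubit gates to its phase query. Rounding $f$ to $m$ binary places changes a phase query by at most $C\ell2^{-m}$, so $m=O(r+\log(\ell/\varepsilon))$ suffices.

#### 3.1.2 Larger effective sample size

A reversible chain with gap $\gamma$ has effective sample size $\gamma/(2-\gamma)$ per iteration for its worst observable. With the parameters above and $\gamma_{\rm MH}\le 2/n$ (see Section 3.3), $Q_p$ improves this quantity over single-flip Metropolis–Hastings by $\Omega(n^{1-\delta})$. The gain per target evaluation is $\Omega(n^{1-\delta}/\log n)$. This holds at every fixed temperature, and Algorithm 1 follows $Q_p$ for any prescribed polynomial number of iterations.

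### 3.2 The circuit and its complexity

Let $\sigma=|1\rangle\langle0|$, and let $\sigma_i$ act on qubit $i$. For $z\in\mathbb C$ put
$$\Gamma_z=e^{zf}\Big(\sum_i\sigma_i\Big)e^{-zf}=\sum_iX_i\,\mathbf 1_{\{x_i=0\}}e^{z\nabla_if},\qquad 
\Gamma_z^\dagger=\sum_iX_i\,\mathbf 1_{\{x_i=1\}}e^{-\bar z\nabla_if}.$$
Set $B=\Gamma_{1/2}$ and $\lambda=\sqrt{p/(1-p)}$. Then
$$\psi_t:=e^{tB}|0\rangle=\sum_yt^{|y|}e^{(f(y)-f(0))/2}|y\rangle,$$
so the desired state is $\psi_\lambda/\|\psi_\lambda\|$. For real $\omega$ and complex $c$, two phase queries implement
$$\exp\big(c\Gamma_{i\omega}-\bar c\,\Gamma_{i\omega}^\dagger\big)=e^{i\omega f}\big(e^{c\sigma-\bar c\sigma^\dagger}\big)^{\otimes n}e^{-i\omega f}.\tag{3}$$
We build the desired state from these gates using four lemmas.

The first concerns formal series in two noncommuting letters $b,b^\dagger$. The *charge* of a word is its number of letters $b$ minus its number of letters $b^\dagger$. Since $B$ raises Hamming weight by one, a word of charge at most zero in $B,B^\dagger$ maps $|0\rangle$ to a multiple of $|0\rangle$.

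**Lemma 3.5 (factorization).** *For every $r\ge2$ there are $c_1,\dots,c_m\in\mathbb C$ with $m+\sum_j|c_j|\le C^r$ such that*
$$\Big(\prod_{j=1}^me^{c_jb-\bar c_jb^\dagger}\Big)^{-1}e^b=q+(\text{terms of degree}\ge r),$$
*where $q$ has constant term $1$ and contains only words of charge at most zero.*

Fix $\zeta\ge1$, to be chosen below. A *generator* is an operator $\Gamma_z$ or $\Gamma_z^\dagger$ with $|\operatorname{Re}z|\le1/2$ and $|z|\le\zeta$. A *commutator of length $k$* is an expression $[Y_1,[Y_2,\dots,[Y_{k-1},Y_k]\cdots]]$ in generators. Smoothness makes such commutators grow only linearly in $n$.

**Lemma 3.6 (commutators).** *Let $f$ be $(L,\Lambda,r)$-smooth, and put $\Xi=30\,r\,e^{L/2}\zeta\Lambda^2$. Every commutator of length $r$ has the form $\sum_{|I|\le r}X_IF_I$, for functions $F_I$ with $\sum_I\|F_I\|_\infty\le n\,\Xi^r$.*

Appendices A and B prove these two lemmas. The third adapts the error analysis of Childs et al. (2021). The *weight* of a linear combination of generators, or of commutators, is the sum of the absolute values of its coefficients.

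**Lemma 3.7 (expansion).** *Let $A_1,\dots,A_m$ be anti-Hermitian combinations of generators with total weight $W$, and put $U(t)=e^{tA_1}\cdots e^{tA_m}$. For $t\ge0$,*
$$G(t):=U'(t)U(t)^{-1}=\sum_{d=0}^{r-2}t^dG_d+R(t),\qquad\|R(t)\|\le\frac{n(\Xi W)^rt^{r-1}}{(r-1)!},$$
*where $G_d$ is a combination of commutators of length $d+1$ with weight at most $W^{d+1}/d!$.*

*Proof.* We have $G(t)=\sum_je^{t\operatorname{ad}A_1}\cdots e^{t\operatorname{ad}A_{j-1}}A_j$. Expand each summand from the inside outward. When $e^{t\operatorname{ad}A_i}$ acts on a term $t^dY$, keep the Taylor terms of total degree at most $r-2$. Put $k=r-1-d$. Unitary conjugation preserves norms, so the new remainder has norm at most $t^{r-1}\|(\operatorname{ad}A_i)^kY\|/k!$, and earlier remainders keep their norms. Hence
$$\|R(t)\|\le t^{r-1}\sum_j\ \sum_{k_1+\dots+k_{j-1}=r-1}\frac{\|(\operatorname{ad}A_1)^{k_1}\cdots(\operatorname{ad}A_{j-1})^{k_{j-1}}A_j\|}{k_1!\cdots k_{j-1}!}.$$
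Lemma 3.6 and the multinomial theorem give the bound on $R$. The multinomial theorem also bounds the weights of the retained terms. ∎

The operator $e^{tB}$ can have norm exponential in $n$, so the same argument does not control its Taylor remainders. Entrywise positivity takes the place of unitarity.

**Lemma 3.8 (positivity).** *For $0\le s\le t\le1$, every set $I$ and every function $F$,*
$$\big\|e^{(t-s)B}X_IFe^{sB}|0\rangle\big\|\le(2e^L)^{|I|}\,\|F\|_\infty\,\|\psi_t\|.$$

*Proof.* All inequalities between vectors or matrices in this proof are entrywise. Every factor other than $F$ is nonnegative, so it suffices to treat $F=1$.

Put $D=e^{(f-f(0))/2}$ and $\kappa=e^{L|I|/2}$. Then $B=D\Gamma_0D^{-1}$, and the Lipschitz bound gives
$$\kappa^{-1}X_I\le DX_ID^{-1}\le\kappa X_I.$$
On one qubit,
$$e^{(t-s)\sigma}Xe^{s\sigma}|0\rangle=s|0\rangle+\big(1+s(t-s)\big)|1\rangle\le2Xe^{t\sigma}|0\rangle.$$
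Consequently
$$e^{(t-s)B}X_Ie^{sB}|0\rangle\le\kappa De^{(t-s)\Gamma_0}X_Ie^{s\Gamma_0}|0\rangle\le2^{|I|}\kappa\,DX_ID^{-1}\psi_t\le2^{|I|}\kappa^2X_I\psi_t.$$
Taking norms proves the claim. ∎

*Proof of Theorem 3.1.* We make three approximations, each with error at most $\varepsilon/3$.

**Step 1: replace $e^{\lambda B}$ by a unitary.** Take the $c_j$ from Lemma 3.5. Put $A_j=c_jB-\bar c_jB^\dagger$ and $W=2\sum_j|c_j|$, and let $U,G$ be as in Lemma 3.7. The operator $V(t)=U(t)^{-1}e^{tB}$ satisfies
$$V^{-1}V'=B-e^{-tB}G(t)e^{tB}.$$
For $d\le r-2$ and $k=r-1-d$, Taylor's formula gives
$$e^{-tB}G_de^{tB}=\sum_{j<k}\frac{(-t\operatorname{ad}B)^jG_d}{j!}+\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,e^{-sB}\big((-\operatorname{ad}B)^kG_d\big)e^{sB}\,ds.$$
Thus $V^{-1}V'=\Pi(t)+E(t)$. Here $\Pi$ is a polynomial of degree at most $r-2$, and $E(t)=O(t^{r-1})$ collects the integral terms and $-e^{-tB}R(t)e^{tB}$.

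Substitute $b=tB$ and $b^\dagger=tB^\dagger$ in Lemma 3.5. It follows that $\Pi$ agrees with $q^{-1}q'$ through degree $r-2$. Its coefficients therefore contain only words of charge at most zero, and $\Pi(t)|0\rangle=\beta(t)|0\rangle$ for a scalar $\beta(t)$.

Each $(\operatorname{ad}B)^kG_d$ is a combination of commutators of length $r$. Apply Lemmas 3.6 and 3.8 to the integrals and Lemma 3.7 to $R$. For $t\le1$,
$$\frac{\|e^{tB}E(t)|0\rangle\|}{\|\psi_t\|}\le n(2e^L\Xi)^rt^{r-1}\sum_{d=0}^{r-1}\frac{W^{d+1}}{d!\,(r-1-d)!}\le n\big(2e^L\Xi(1+W)\big)^rt^{r-1}.$$
The vector $v(t)=V(t)|0\rangle$ has norm $\|\psi_t\|$ and satisfies
$$v'=\beta v+U^{-1}e^{tB}E|0\rangle.$$
The term $\beta v$ does not change the complex line spanned by $v$. The preceding ratio therefore bounds the angular (Fubini–Study) speed of that line. Integrating from $v(0)=|0\rangle$, we find that the trace distance between $U(\lambda)|0\rangle$ and $\psi_\lambda/\|\psi_\lambda\|$ is at most
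$$n\big(2e^L\Xi(1+W)\lambda\big)^r.\tag{4}$$

**Step 2: express $B$ through real frequencies.** Let $u$ be the $4L$-periodic function equal to $e^{s/2}$ on $[-2L,2L)$. For an integer $M\ge3$, let $\varphi$ be the probability density on that interval proportional to $\cos^{2M}(\pi s/4L)$.

The mean of $\cos^{2M}$ is at least $1/(2M+1)$. Hence the mass of $\varphi$ outside $[-L,L]$ is at most $\eta=(2M+1)2^{-M-1}\le1/2$. By symmetry,
$$\kappa_0:=\int_{-L}^Le^{-s/2}\varphi(s)\,ds\ge\tfrac12.$$
For $|s|\le L$ we have $|(u*\varphi)(s)-\kappa_0e^{s/2}|\le e^L\eta$. Moreover,
$$\frac{(u*\varphi)(s)}{\kappa_0}=\sum_{|k|\le M}a_ke^{i\omega_ks},\qquad\omega_k=\frac{\pi k}{2L},\quad|a_k|\le2e^L.$$
Since $|\nabla_if|\le L$, the operator $\tilde B=\sum_ka_k\Gamma_{i\omega_k}$ satisfies $\|B-\tilde B\|\le2ne^L\eta$. Choose $M\le C\ell$ so that this is at most $\varepsilon/3$, and set $\zeta=2M$.

Let $\tilde U$ be $U$ with $B$ replaced by $\tilde B$. Then
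$$\|U(\lambda)-\tilde U(\lambda)\|\le\lambda W\|B-\tilde B\|\le\lambda W\varepsilon/3.\tag{5}$$

**Step 3: split the exponentials.** Each exponent in $\tilde U(t)$ is $t$ times a sum of $2M+1$ anti-Hermitian terms of the form in (3). We use Suzuki's formula of order $2r$ (Suzuki, 1991). It matches $e^{t\sum_kY_k}$ through order $t^{2r}$ by a product of factors $e^{t\alpha Y_k}$, with real $|\alpha|\le1$ and with each $Y_k$ used at most $5^r$ times.

Applying it to every factor of $\tilde U$ gives a product $\hat U(t)$ of at most $5^r(2M+1)m\le C^r\ell$ gates (3). Thus $\hat U(\lambda)$ has the form (2), with parameters independent of $f$.

Both $\tilde U$ and $\hat U$ have total weight at most $\hat W=2e^L5^r(2M+1)W$. Their Taylor series agree through order $r-1$, so the polynomial parts of $\tilde G$ and $\hat G$ in Lemma 3.7 coincide. Since $(\tilde U^{-1}\hat U)'=\tilde U^{-1}(\hat G-\tilde G)\hat U$, we obtain
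$$\|\tilde U(\lambda)-\hat U(\lambda)\|\le2n(\Xi\hat W\lambda)^r.\tag{6}$$

Finally, both $2e^L\Xi(1+W)$ and $\Xi\hat W$ are at most $C^re^{3L/2}\Lambda^2\ell^2$, and $\lambda^2\le2p$. If the constant in (1) is large enough, each of (4), (5) and (6) is at most $\varepsilon/3$. ∎

### 3.3 Convergence of the chain

The argument is a hypercube version of the heat-flow analysis of the proximal sampler by Chen et al. (2022).

*Proof of Theorem 3.2.* Let $H_t$ be the semigroup in which each bit flips at rate one. Then $\bar q=H_{t_*}$, where $p=(1-e^{-2t_*})/2$, so $t_*\ge p$. Write $\pi_t=\pi H_t$.

Conditioning on the starting point $x\sim\pi$ gives
$$\operatorname{Var}_{\pi_t}g=\mathbb E\operatorname{Var}_{H_t(x,\cdot)}g+\operatorname{Var}_\pi(H_tg),$$
$$\operatorname{Ent}_{\pi_t}g^2=\mathbb E\operatorname{Ent}_{H_t(x,\cdot)}g^2+\operatorname{Ent}_\pi(H_tg^2).$$
Each $H_t(x,\cdot)$ is a product measure. Also, $H_t$ commutes with $\tau_i$. By Jensen's inequality and the triangle inequality in $L^2$, both $(\nabla_iH_tg)^2$ and $(\nabla_i\sqrt{H_tg^2})^2$ are at most $H_t(\nabla_ig)^2$. Hence the two constants of $\pi_t$ are at most $C_{\rm P}+1/4$ and $C_{\rm LS}+1/2$.

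Put $h_t=\mu H_t/\pi_t$. Direct differentiation yields
$$\frac d{dt}\operatorname{Var}_{\pi_t}h_t=-\mathcal D_{\pi_t}(h_t),$$
$$\frac d{dt}\operatorname{Ent}_{\pi_t}h_t=-\sum_i\mathbb E_{\pi_t}\Big[h_t\log\frac{h_t}{\tau_ih_t}-h_t+\tau_ih_t\Big]\le-\mathcal D_{\pi_t}\big(\sqrt{h_t}\big).$$
The last step uses $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The variance and the entropy therefore decay at rates at least $1/(C_{\rm P}+1/4)$ and $1/(C_{\rm LS}+1/2)$.

The selection kernel maps $\mu H_{t_*}$ to $\mu Q_p$ and $\pi_{t_*}$ to $\pi$. Data processing gives the stated entropy bound. It also gives the contraction of $\chi^2$-divergence, but for the gap we use the factorization $Q_p=\mathcal T^*\mathcal T$, where $\mathcal T:h_0\mapsto h_{t_*}$ is conditional expectation given the offset. This shows that
$$\operatorname{Gap}(Q_p)\ge1-e^{-p/(C_{\rm P}+1/4)}.$$

The Metropolis–Hastings Dirichlet form is at most $\mathcal D_\pi/2n$, so $C_{\rm P}\le1/(2n\gamma_{\rm MH})$. For $g=x_1$ with mean $a$, that form is at most $\min(a,1-a)/n$, so $n\gamma_{\rm MH}\le2$. Thus $C_{\rm P}+1/4\le1/(n\gamma_{\rm MH})$ and $pn\gamma_{\rm MH}\le1$. The inequality $1-e^{-s}\ge s/2$ on $[0,1]$ finishes the proof. ∎

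*Proof of Corollary 3.3.* Let $N=\max(nK/\varepsilon,N_0)$, where $N_0$ depends only on $A$. Apply Theorem 3.1 with accuracy $N^{-2}$ and
$$r=1+\lceil\sqrt{\log N}\rceil,\qquad L=e^A,\qquad\Lambda=e^{Ar}.$$
With equality in (1), both $1/p$ and $T$ are $\exp(O_A(\sqrt{\log N}))$.

A point mass has relative entropy at most $n(L+1)$ with respect to $\pi$. By Theorem 3.2 and Pinsker's inequality, $Q_p$ is within $\varepsilon/2$ of $\pi$ after
$$S=\big\lceil 2Kp^{-1}\log\big(2n(L+1)/\varepsilon^2\big)\big\rceil$$
iterations. The accumulated circuit error is $SN^{-2}\le\varepsilon N^{-1}\exp(O_A(\sqrt{\log N}))$. This is at most $\varepsilon/2$ when $N_0$ is large enough. The total cost is $2ST$ evaluations. ∎

### 3.4 Lower bounds

*Proof of Theorem 3.4(a).* Put $v=1/(100\log(1/p))$ and $a=pnv$. By taking $c$ small, we may assume that $a\ge24^3$ and $T<n$.

Draw $h$ from $N(0,vI)$ conditioned on $[-1,1]^n$. Its coordinates are independent and symmetric, with variance between $v/2$ and $v$. Under $\pi(\cdot\mid0)$, the bits $y_i$ are independent with means $m(h_i)$, where
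$$m(s)=\frac{pe^s}{1-p+pe^s}.$$
On $[-1,1]$ we have $m\le3p$ and $m'\ge p/6$. Averaging over $h$ and $y$ gives
$$\mathbb E(h\cdot y)\ge a/12,\qquad\operatorname{Var}(h\cdot y)\le3a,\qquad\mathbb E|y|\le3pn.$$
By the inequalities of Chebyshev and Markov, the event
$$\mathcal E=\{h\cdot y\ge a/24,\ |y|\le24pn\}$$
has probability at least $3/4$. For the algorithm's output, it has probability at least $1/2$.

The cube has Gaussian mass at least $(1-2p^{50})^n\ge e^{-a/(8\cdot24^3)}$. Now run the algorithm on an unconditioned $h\sim N(0,vI)$, with output $0$ if it fails to stop within $T$ evaluations. Then
$$\Pr(\mathcal E)\ge\tfrac12e^{-a/(8\cdot24^3)}.$$

Fix the algorithm's coins and treat its output as one more query. Orthonormalize the queries in order, and pad to $T+1$ directions. Each direction depends only on the coordinates of $h$ along the earlier ones. These $T+1$ coordinates are therefore independent $N(0,v)$ variables.

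It follows that $(h\cdot y)^2\le|y|\,v\chi$, where $\chi$ is chi-squared with $T+1$ degrees of freedom. On $\mathcal E$ we have $\chi\ge a/24^3$. Since $\mathbb Ee^{\chi/4}=2^{(T+1)/2}$,
$$\Pr(\mathcal E)\le2^{(T+1)/2}e^{-a/(4\cdot24^3)}.$$
Comparing the two bounds gives $2^{(T+3)/2}\ge e^{a/(8\cdot24^3)}$. ∎

*Proof of Theorem 3.4(b).* Put $D=pn$. For uniform $z\in\{-1,1\}^n$, define
$$f_z(x)=\max\{0,\ z\cdot x-t(x)\},\qquad t(x)=D/8+(|x|-6D)_+.$$
Then $\Lambda_1\le2$. Since $t(x)\ge\max(D/8,|x|/48)$, Hoeffding's inequality gives $\Pr_z(f_z(x)>0)\le e^{-D/768}$ for every $x$.

At least half of all $z$ have at least $n/2$ positive entries. For such $z$ and $x\sim\bar q(0,\cdot)$,
$$\mathbb Ee^{z\cdot x}\ge\big(1+p(1-p)(e+e^{-1}-2)\big)^{n/2}\ge e^{D/5}.$$
Under the law tilted by $e^{z\cdot x}$, the mean of $|x|$ is at most $3D$. So $\{|x|\le6D\}$ has tilted probability at least $1/2$. Hence $\mathbb Ee^{f_z}\ge\frac12e^{D/5-D/8}\ge4$ for large $D$, and $\pi(f_z>0\mid0)\ge3/4$. Averaged over $z$, the algorithm outputs a point with $f_z>0$ with probability at least $1/4$.

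We now use the hybrid argument of Bennett et al. (1997). Run the algorithm with $f=0$. At each query and at the output, the component supported on $\{f_z>0\}$ has root mean square norm at most $e^{-D/1536}$. Changing one query to $f_z$ moves the state by at most twice the norm of that component. Therefore $1/4\le(2T+1)^2e^{-D/768}$. ∎

## 4 Case Study: Graphical Models and Trait Reconstruction

We check the hypotheses of Corollary 3.3 for common models.

### 4.1 Smoothness

Write $s_i=2x_i-1$ and $f=\sum_IJ_I\prod_{i\in I}s_i$. The operator $\nabla_i$ multiplies a monomial by $-2$ if it contains $s_i$, and annihilates it otherwise. Therefore
$$\Lambda_k\le2^k\max_i\sum_{I\ni i}|J_I|\,|I|^{k-1}.$$
Suppose that $\sum_{I\ni i}|J_I|e^{\eta|I|}\le w$ for all $i$ and some $\eta>0$. Then $\Lambda_k\le2^k(k-1)!\,\eta^{1-k}w$, so $f\in\mathcal S_A$ with $A$ depending only on $\eta$ and $w$. This covers all Markov random fields with interactions of bounded order and bounded total strength per site. The graph may be dense and unknown.

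Next let $f(x)=\sum_a\phi_a(w_a\cdot x)$, where $|\phi_a^{(j)}|\le e^{Aj^2}$ for $j\ge1$ and the matrix $(|w_{ai}|)$ has row and column sums at most $w$. A difference in $j$ distinct coordinates is bounded by $e^{Aj^2}\sum_a\prod|w_{ai}|$, with the product over those coordinates. Repeated coordinates are removed using $\nabla_i^2=-2\nabla_i$. This gives
$$\Lambda_k\le(2k)^k\sum_{j\le k}e^{Aj^2}w^j.$$
Logistic likelihoods with binary parameters and marginals of restricted Boltzmann machines therefore lie in some $\mathcal S_{A'}$ under these weight bounds.

### 4.2 Convergence

Dobrushin's condition holds when
$$\alpha:=\tfrac14\max_i\sum_{j\ne i}\|\nabla_i\nabla_jf\|_\infty<1.$$
In that case, entropy under $\pi$ is at most a constant times the sum of the expected single-site conditional entropies. The constant depends only on $\alpha$ and on a lower bound for the single-site conditional probabilities (Marton, 2019; Götze et al., 2019). Here that lower bound is $1/(1+e^L)$. The two-point inequality then bounds $C_{\rm LS}$ independently of $n$.

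Lin et al. (2023) reconstruct ancestral traits from an Ising posterior with coupling $J$ on a phylogenetic network $\mathcal G$, with the observed spins held fixed. For this posterior, $\alpha\le J\deg(\mathcal G)$. Their *Salmonella* analysis has $J\deg(\mathcal G)=0.24$. Corollary 3.3 applies to growing networks with these parameters. It also allows unknown edge-specific couplings and higher-order interactions between traits, as long as the bounds above hold.

## 5 Discussion

A quantum computer can match the progress of a full sweep of single-spin updates with $n^{o(1)}$ target evaluations, while returning a classical state after every iteration. The gain comes from the distance the proposals travel.

The result has three limitations. First, the separation is in target evaluations. It saves time when evaluation is expensive and a one-spin change costs as much as a fresh evaluation. For an explicitly given sparse model, a classical sweep already takes linear time, and we claim no gain there. Our constants are also far from practical. Second, detailed balance holds exactly for $Q_p$ but only approximately for the circuit, and we do not know how to remove this error at comparable cost. Third, Theorem 3.1 yields long jumps only when $r\ge3$, while Theorem 3.4(b) rules them out under the Lipschitz condition alone. The complexity under a bound on $\Lambda_2$ alone remains open.

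It is also open whether polylogarithmically many evaluations suffice for the whole sampling task. The bound $\exp(O(\sqrt{\log n}))$ balances the factor $n^{2/r}$ in (1) against factors exponential in $r$, including the length of the factorization in Lemma 3.5.

## Appendix A: Proof of Lemma 3.5

We correct one degree at a time by group commutators, a standard device in product formulas (see Childs and Wiebe, 2013).

Extend $\dagger$ antilinearly, reversing words. For a series $Y=\sum_wY_ww$, put $\|Y\|_\rho=\sum_w|Y_w|\rho^{|w|}$. This norm is submultiplicative, so
$$1+\|YY'-1\|_\rho\le(1+\|Y-1\|_\rho)(1+\|Y'-1\|_\rho).\tag{7}$$

Let $\rho_k=100^{-k}$. We construct factorizations $e^b=u_kE_kq_k$ with these properties:

- $u_k$ is a product of factors $e^{cb-\bar cb^\dagger}$.
- $q_k$ has constant term $1$ and contains only words of charge at most zero.
- $E_k$ is a product of exponentials of Lie polynomials.
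- $E_k-1$ has no terms of degree below $k$, and $\|E_k-1\|_{\rho_k}\le1$.

Start with $u_1=q_1=1$ and $E_1=e^b$.

**Splitting the leading error.** By the Baker–Campbell–Hausdorff theorem, the degree-$k$ part $Y$ of $E_k$ is a Lie polynomial. Its positive-charge part $Y_+$ is also a Lie polynomial, since each Lie monomial has a definite charge. Put
$$a=Y_+-Y_+^\dagger,\qquad h=Y-a.$$
Both are Lie polynomials. We have $a^\dagger=-a$, and $h$ contains only words of charge at most zero. Also $\|a\|_{\rho_k}\le2$ and $\|h\|_{\rho_k}\le1$.

Introduce the anti-Hermitian letters $\xi=b-b^\dagger$ and $\eta=i(b+b^\dagger)$. Since $b=(\xi-i\eta)/2$ and $b^\dagger=-(\xi+i\eta)/2$, rewriting $a=\sum_wa_ww$ in these letters gives $\sum_w|a_w|\le2\rho_k^{-k}$.

The Dynkin–Specht–Wever identity states that $a=k^{-1}\sum_wa_w[w]$, where $[w]$ is the nested commutator of the letters of $w$. Every $[w]$ is anti-Hermitian. Taking anti-Hermitian parts therefore gives
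$$a=\sum_w\alpha_w[w],\qquad\alpha_w\in\mathbb R,\qquad\sum_w|\alpha_w|\le2\rho_k^{-k}.$$

**Implementing the correction.** Put $s_w=|\alpha_w|^{1/k}\le2/\rho_k$. Exponentiate $s_w$ times each letter of $w$, attaching the sign of $\alpha_w$ to one letter. Let $g_w$ be the nested group commutator of these exponentials. It has at most $2^{k+1}$ factors of the permitted form, and
$$g_w=1+\alpha_w[w]+(\text{terms of degree}>k).$$

Work now in the norm with radius $\rho_{k+1}$. Each factor and its inverse are within $t_w=4s_w\rho_{k+1}\le0.08$ of $1$. Suppose that $g^{\pm1}$ and $\tilde g^{\pm1}$ are within $t\le1$ and $\tilde t\le1$ of $1$, respectively. The identity
$$g\tilde gg^{-1}\tilde g^{-1}-1=[g-1,\tilde g-1]\,g^{-1}\tilde g^{-1}$$
shows that their group commutator and its inverse are within $8t\tilde t$ of $1$. Iterating,
$$\sum_w\|g_w^{-1}-1\|_{\rho_{k+1}}\le\sum_w(8t_w)^k\le2(0.32)^k\le0.64.$$

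Set $g=\prod_wg_w$ and
$$u_{k+1}=u_kg,\qquad E_{k+1}=g^{-1}E_ke^{-h},\qquad q_{k+1}=e^hq_k.$$
The degree-$k$ part of $E_{k+1}$ is $-a+Y-h=0$. At radius $\rho_{k+1}$, both $E_k-1$ and $h$ have norm at most $0.01$. By (7),
$$\|E_{k+1}-1\|_{\rho_{k+1}}\le e^{0.66}-1<1.$$
This completes the induction.

Stage $k$ adds at most $2\cdot4^k$ factors, each with $|c|\le2\cdot100^k$. Taking $u_r$ and $q=q_r$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3.6

Put $\rho=1/(2\zeta\Lambda^2)$ and
$$N_j(F)=\sum_{a=0}^j\frac{\rho^a}{a!}[F]_a.$$
These norms are invariant under bit flips. They are submultiplicative, by the Leibniz rule $\nabla_l(FF')=(\nabla_lF)\,\tau_lF'+F\,\nabla_lF'$. From the definition,
$$\sum_iN_j(\nabla_iF)\le\frac{j+1}{\rho}\,N_{j+1}(F).\tag{8}$$

**Exponentials.** Let $F$ be a convex combination of translates of $F_0=z\nabla_if$ under bit flips. Then $|e^F|\le e^{L/2}$, and
$$\nabla_le^F=(\nabla_lF)\int_0^1e^{(1-s)F+s\tau_lF}\,ds.\tag{9}$$
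The exponent in the integral is again such a convex combination. Induction using (9) and the Leibniz rule gives
$$\|\nabla_{l_1}\cdots\nabla_{l_k}e^F\|_\infty\le e^{L/2}\sum_{\mathcal P}\prod_{J\in\mathcal P}\Big\|\Big(\prod_{a\in J}\nabla_{l_a}\Big)F_0\Big\|_\infty,$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$.

We have $[F_0]_a\le\zeta\Lambda^{a+1}$ for $a\le r-1$. Sum over the indices and apply the exponential formula for partitions. For $j\le r-1$,
$$N_j(e^F)\le e^{L/2}\exp\big(\zeta\Lambda(e^{\rho\Lambda}-1)\big)\le e^{L/2+1}.$$

**Generators.** A generator has the form $\sum_iX_ig_i$ with $g_i=\chi_ie^{z\nabla_if}$. Here $\chi_i$ is the indicator of one value of $x_i$, $|\operatorname{Re}z|\le1/2$ and $|z|\le\zeta$.

Both $N_j(\chi_i)$ and $N_j(\nabla_i\chi_i)$ are at most $e^{2\rho}\le e$, and $\nabla_l\chi_i=0$ for $l\ne i$. For $j\le r-2$ and every $l$,
$$\sum_iN_j(z\nabla_l\nabla_if)\le\zeta\Lambda^2e^{\rho\Lambda}\le1/\rho.$$
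Put $\kappa=e^{L/2+2}$. Using (9) and the Leibniz rule once more, we obtain
$$N_{r-1}(g_i)\le\kappa,\qquad\sum_iN_{r-2}(\nabla_lg_i)\le\kappa+\frac\kappa\rho\le\frac{2\kappa}\rho.\tag{10}$$

**Induction on the length.** We show that, for $k\le r$, a commutator of length $k$ has the form $\sum_{|I|\le k}X_IF_I$ with
$$\sum_IN_{r-k}(F_I)\le n\,\Xi^k.$$
For $k=1$ this follows from (10). Writing $\tau_I=\prod_{l\in I}\tau_l$, we have
$$[X_ig_i,X_IF]=X_iX_I\big((\tau_Ig_i-g_i)F-g_i\nabla_iF\big).$$
The difference $\tau_Ig_i-g_i$ telescopes into translates of $\nabla_lg_i$, one for each $l\in I$. For $|I|\le k$ and $j=r-k-1\ge0$, (8) and (10) give
$$\sum_iN_j\big((\tau_Ig_i-g_i)F-g_i\nabla_iF\big)\le\frac{(2k+j+1)\kappa}{\rho}\,N_{j+1}(F)\le\Xi\,N_{j+1}(F).$$
The last step uses $2k+j+1\le2r$ and $4e^2<30$. This completes the induction, and the case $k=r$ is the lemma. ∎
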